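# Learning to maximize the social welfare from preference feedback at single-player rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A central authority designs the utilities of $N$ players to maximize a monotone DR-submodular welfare function, which it observes only through noisy comparisons. Known kernel-based guarantees for this problem depend on the complexity of the joint action space. We give a decentralized algorithm for which only the complexity of a single player's actions matters. It attains the ratio $1-c/e$ without knowing the curvature $c$. For $d$-dimensional actions and a Matérn kernel of any smoothness $\nu$, its cumulative error is $\tilde O(N^{3/2}T^{(\nu+d-1)/(2\nu+d-1)})$. For Lipschitz welfare with no kernel assumption, the exponent of $T$ is $d/(d+1)$. We prove that both exponents are optimal, the first for $\nu\ge2$, and that no larger ratio admits a guarantee of this kind.

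## 1 Introduction

Many large systems are run by agents who act separately but are judged as a whole. Utility design asks which payoffs a central authority should offer so that selfish learning leads to a high social welfare $S$. The question becomes statistical when $S$ is unknown [2], and harder still when the authority can only say which of two outcomes it prefers.

This last problem was posed by Bergerault [1], building on the confidence sets of [3]. Consider $N$ players with $d$-dimensional actions and a DR-submodular welfare of bounded kernel norm. The main theorem of [1] (Theorem 6.2) states that the algorithm SDO-PBO achieves

$$\sum_{t=1}^T S(a_t)\ \ge\ \frac{T\cdot \mathrm{OPT}}{2-d_{\min}}-O\Big(N\sqrt{T\beta_T\gamma_T^{SS'}}\Big)-\sum_{i=1}^N R^i(T).\tag{1}$$

Here $1-d_{\min}$ is a curvature, $\gamma_T^{SS'}$ is an information gain, $\beta_T$ grows at least like $\sqrt T$, and $R^i(T)$ is the regret of player $i$. Both $\beta_T$ and $\gamma_T^{SS'}$ refer to the $Nd$-dimensional joint space. For Matérn kernels, the resulting corollary needs $\nu=\Omega(N^2d^2)$.

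Two lines of work suggest improvements of (1). In centralized preferential optimization, the regret was lowered to $\tilde O(\gamma_T\sqrt T)$ in [4] and to $\tilde O(\sqrt{\gamma_TT})$ in [5]. These methods search the joint space, and $\gamma_T$ is still its information gain. In submodular maximization, the optimal ratio $1-c/e$ of [6] is attained online from marginal values [7] and from gradients or values [8]. The ratio $1-1/e$ is attained under bandit feedback in [9, 10]. These methods need numerical feedback and finite or convex action sets. The usual way to remove the joint dimension from a kernel bound is to assume that $S$ is additive [11], which excludes interactions between players.

**Contributions** We show that diminishing returns alone remove the joint dimension. For every kernel, Theorem 6.1 replaces the product $\beta_T\gamma_T^{SS'}$ in (1), up to logarithms, by the effective dimension of one player's deviations. It also raises the ratio, up to $1-c/e$ for an unknown $c\le1-d_{\min}$. The table gives the resulting dependence on $T$, omitting logarithms in the last two rows. Our dependence on $N$ is at most $N^{3/2}$, up to logarithms.

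| Model for $S$ | [1], ratio $\frac1{2-d_{\min}}$ | [5], centralized, ratio $1$ | This paper, ratio $1-\frac ce$ |
|---|---|---|---|
| Squared exponential | $T^{3/4}\,\mathrm{polylog}\,T$ | $\sqrt T(\log T)^{O(Nd)}$ | $\sqrt T(\log T)^{O(d)}$ |
| Matérn | above $T^{3/4}$, for $\nu=\Omega(N^2d^2)$ | $T^{\frac{\nu+Nd}{2\nu+Nd}}$ | $T^{\frac{\nu+d-1}{2\nu+d-1}}$ |
| Lipschitz, no kernel | not covered | not covered | $T^{\frac d{d+1}}$ |

Section 7 gives lower bounds on the rates. It also shows that $1-c/e$ is exactly the largest ratio at which single-player complexity suffices.

## 2 Applications

Consider the rebalancing of shared vehicles studied in [1, 2]. Each truck is a player who divides a load among $d$ zones, and an operator compares the resulting plans. Take ten trucks, two zones each, and a Matérn kernel with $\nu=5/2$. The Matérn corollary of [1] does not apply, and the centralized bound of [5] grows like $T^{9/10}$. Our error, measured against $(1-c/e)\,\mathrm{OPT}$, grows like $T^{7/12}$. This exponent does not change when trucks are added.

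## 3 Background

### 3.1 DR-submodularity

A function $S$ on a box is DR-submodular if

$$S(x+v)-S(x)\ge S(y+v)-S(y)\qquad\text{for all }x\le y,\ v\ge0$$

such that the four points lie in the box. A continuous DR-submodular function is concave along nonnegative directions. A differentiable function is DR-submodular exactly when each partial derivative is nonincreasing in every coordinate.

### 3.2 Kernels

A kernel $k$ has a reproducing kernel Hilbert space $\mathcal H_k$ and features $\phi(a)=k(a,\cdot)$, with $f(a)=\langle f,\phi(a)\rangle$ for $f\in\mathcal H_k$. The information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ points. We use two standard facts.

- The squared exponential kernel on a cube in $\mathbb R^d$ has $\gamma_T=O((\log T)^{d+1})$ [12, Theorem 5].
- The Matérn kernel on $\mathbb R^d$ has spectral density proportional to $(C+|\omega|^2)^{-\nu-d/2}$ for some $C>0$. Its norm is equivalent to the Sobolev norm of $H^{\nu+d/2}(\mathbb R^d)$ [13].

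## 4 Problem Setting

### 4.1 Overview

In round $t\le T$, the players play $a_t\in\mathcal A=\mathcal A^1\times\dots\times\mathcal A^N$. The authority selects a comparator $a_t'\in\mathcal A$ and observes one duel. Given the past, $a_t$ wins with probability $\sigma(S(a_t)-S(a'_t))$, where $\sigma(u)=1/(1+e^{-u})$. As in [1], performance is the welfare $\sum_tS(a_t)$ of the played profiles. Let $\mathrm{OPT}=S(a_*)=\max_{\mathcal A}S$.

**Assumption 1.** *Each $\mathcal A^i\subseteq[0,a_{\max}]^d$ is compact and contains $0$.*

**Assumption 2.** *$S$ is continuous, nondecreasing and DR-submodular on $[0,2a_{\max}]^{Nd}$. Moreover $S(0)=0$ and $\mathrm{OPT}\le M$.*

**Assumption 3.** *$k$ is a continuous kernel on $\mathcal A$, and the restriction of $S$ to $\mathcal A$ has norm at most $B$ in $\mathcal H_k$.*

The authority knows $k$, $B$, $M$ and $T\ge3$. If $k\le1$, as in [1], one can take $M=B$. Monotonicity is implicit in [1], whose proof follows the analysis of [2] for monotone functions.

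### 4.2 Notations

For $J\subseteq[N]$, the masked profile $a[J]$ keeps the actions of the players in $J$ and sets the others to $0$.

**Definition 4.1** (Interaction curvature). The curvature $c$ is the smallest number in $[0,1]$ such that, for all $a,b\in\mathcal A$,

$$S(b)+\sum_{i}\big[S(a^i,b^{-i})-S(0,b^{-i})\big]\ \ge\ S(a)+(1-c)\sum_iS(b[\{i\}]).\tag{2}$$

This is a smoothness condition in the spirit of [14].

**Lemma 4.1.** *Inequality (2) always holds with $c=1$. If $d_{\min}=\min_j\partial_jS(2a_{\max}\mathbf 1)/\partial_jS(0)$ is defined for a differentiable $S$, then $c\le1-d_{\min}$. If $S(a)=\sum_iS(a[\{i\}])$ for all $a$, then $c=0$.*

**Definition 4.2** (Unilateral dimension). For a player $i$, a profile $b\in\mathcal A$ and a distribution $p$ on $\mathcal A^i$, let $\Sigma=\Sigma(i,b,p)=\int\phi(x,b^{-i})\otimes\phi(x,b^{-i})\,p(dx)$. We set

$$D_T=\sup_{i,b,p}\ \operatorname{tr}\big[\Sigma(\Sigma+I/T)^{-1}\big].$$

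**Lemma 4.2.** *We have $D_T\le\max_i|\mathcal A^i|$. If $k\le1$, then $D_T\le4\gamma_T$, even when the maximum defining $\gamma_T$ is restricted to $T$ profiles that all agree outside one player's action.*

Both lemmas are proved in Appendix B.1.

## 5 Simplified setting

We first ignore estimation and ask which utilities the authority would offer if it could evaluate $S$.

Fix $\epsilon\in[0,1/4]$ and put $e_\epsilon=e^{\epsilon-1}$. Our target ratio is

$$\alpha_*=1-c\,e_\epsilon,\qquad\text{which lies in }\ \mathcal I=[1-e_\epsilon,1]\subset[\tfrac12,1].$$

For a guess $\alpha\in\mathcal I$ of this ratio, define the probability measure

$$\mu_\alpha(dz)=\frac1\alpha\Big(e^{z-1}\mathbf 1_{[\epsilon,1]}(z)\,dz+(\alpha-1+e_\epsilon)\,\delta_\epsilon(dz)\Big).$$

Let the players draw $a^i\sim p^i$ independently. Let $J_z$ contain each player independently with probability $z$, and let $b_z=a[J_z]$. Define

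$$G(z)=\mathbb E\,S(b_z),\qquad g=G(1),\qquad \ell=G(\epsilon)/\epsilon,$$

with $\ell=G'(0)$ if $\epsilon=0$. The ideal utility of player $i$, and the total gain from deviating to $a_*$, are

$$f^i(x)=\int\mathbb E\,S(x,b_z^{-i})\,\mu_\alpha(dz),\qquad \rho=\sum_i\Big[f^i(a_*^i)-\int f^i\,dp^i\Big].$$

For $\epsilon=0$ and $\alpha=\alpha_*$, these are known non-oblivious weights (see Appendix A). The next lemma also gives the cost of a wrong guess.

**Lemma 5.1.** *For all mixed strategies and all $\alpha\in\mathcal I$,*

$$\alpha_*\mathrm{OPT}-g\ \le\ \alpha_*\rho+(\alpha_*-\alpha)\Big(\frac g\alpha-\ell\Big).$$

*Proof.* Differentiating in each player's inclusion probability gives

$$G'(z)=\sum_i\mathbb E\big[S(a^i,b_z^{-i})-S(0,b_z^{-i})\big].$$

By DR-submodularity this is nonincreasing in $z$, so $0\le G'(\epsilon)\le\ell\le G'(0)$. Apply (2) to $(a_*,b_z)$ and note that $\mathbb E\sum_iS(b_z[\{i\}])=zG'(0)\ge z\ell$. This yields

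$$\rho\ge\int\big[\mathrm{OPT}-G(z)-G'(z)+(1-c)z\ell\big]\,\mu_\alpha(dz).$$

Write $\lambda=\alpha-1+e_\epsilon\ge0$. Since $e^{z-1}(G+G')=(e^{z-1}G)'$ and $G(\epsilon)=\epsilon\ell$,

$$\alpha\int(G+G')\,d\mu_\alpha=g-(1-\alpha)\epsilon\ell+\lambda G'(\epsilon)\le g+\big[\lambda-(1-\alpha)\epsilon\big]\ell .$$

Also $\alpha\int z\,d\mu_\alpha=(1-\epsilon)e_\epsilon+\lambda\epsilon=e_\epsilon-(1-\alpha)\epsilon$. Therefore

$$\alpha\rho\ \ge\ \alpha\,\mathrm{OPT}-g+\big[1-\alpha-ce_\epsilon+c\epsilon(1-\alpha)\big]\ell\ \ge\ \alpha\,\mathrm{OPT}-g+(\alpha_*-\alpha)\ell .$$

Multiplying by $\alpha_*/\alpha$ and rearranging,

$$\alpha_*\mathrm{OPT}-g\le\alpha_*\rho+(\alpha_*-\alpha)\Big(\frac g\alpha-\ell\Big)-\frac{(\alpha_*-\alpha)^2}{\alpha}\,\ell .$$

The claim follows because $\ell\ge0$. □

The quantity $g/\alpha-\ell$ involves neither $c$ nor $\mathrm{OPT}$. The authority can therefore control the last term of the lemma by online gradient ascent on $\alpha$, while the players control $\rho$.

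## 6 Optimizing submodular welfare functions from preferences

We now return to preference feedback. The algorithm never estimates $S$ on the joint space. Each player only estimates how $S$ varies with her own action, with the other actions held at their current values.

Choose $D\ge\max\{1,D_T\}$, $\delta\in(0,1)$ and $\iota\ge\log\frac{2N+2}\delta$. With the convention $1/0=\infty$, set

$$m=\lceil(1+e^M)\log T\rceil,\qquad h=1+B+\log m,\qquad n=\Big\lfloor\frac T{3m}\Big\rfloor,$$

$$N_\epsilon=\min\{N,1/\epsilon\},\qquad\eta=\frac1h\sqrt{\frac{\iota}{nN_\epsilon D}},\qquad\zeta=\frac1{4Nh\sqrt n}.$$

To estimate $S(a)-S(b)$, we repeat the duel $(a,b)$ $m$ times and compute

$$Z(a,b)=\sum_{j=1}^m\frac{\mathbf 1\{a\text{ wins the first }j\text{ duels}\}-\mathbf 1\{b\text{ wins the first }j\text{ duels}\}}{j}.$$

Let $\pi_z$ be the law of a coalition formed by choosing one player uniformly and adding each other player independently with probability $z$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

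**Algorithm 1: Coalition-masking preferential Bayesian optimization (CM-PBO)**

Set $\alpha_1=1$. For each stage $s=1,\dots,n$:

1. Each player chooses a mixed strategy $p_s^i$ and independently draws $a^i\sim p_s^i$. The profile $\bar a_s=a$ is played for $3m$ rounds.
2. Independently of $a$, draw $z\sim\mu_{\alpha_s}$, $J\sim\pi_z$ and $J'\sim\pi_\epsilon$. Put $b=a[J]$ and $w^i=\frac N{|J|}\mathbf 1\{i\in J\}$.
3. Use the $3m$ duels to compute $Z_0=Z(a,0)$, $Y=Z_0-Z(a,b)$ and $Y'=Z_0-Z(a,a[J'])$.
4. For each $i$, let $\kappa(x,y)=\langle\phi(x,b^{-i}),(\Sigma(i,b,p_s^i)+I/T)^{-1}\phi(y,b^{-i})\rangle$. Give player $i$ the utility
$$u_s^i(x)=\frac1\eta\operatorname{clip}\big(\eta w^iY\kappa(x,a^i)\big)+\frac1\eta\log\big(1+16h^2\eta^2(w^i)^2\kappa(x,x)\big).$$
5. Let $\xi_s=Z_0/\alpha_s-NY'/|J'|$, and let $\alpha_{s+1}$ be the projection of $\alpha_s+\zeta\xi_s$ onto $\mathcal I$.

The remaining rounds are played arbitrarily.

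Counted in rounds, the learning regret of player $i$ is

$$R^i(T)=3m\max\Big\{0,\ \sup_{x\in\mathcal A^i}\sum_{s=1}^n\Big(u_s^i(x)-\int u_s^i\,dp_s^i\Big)\Big\}.$$

**Theorem 6.1.** *Under Assumptions 1–3, for every $\epsilon\in[0,1/4]$, Algorithm 1 satisfies with probability at least $1-\delta$*

$$\sum_{t=1}^TS(a_t)\ \ge\ \big(1-c\,e^{\epsilon-1}\big)\,T\cdot\mathrm{OPT}-120\,hN\sqrt{m\,\iota\,N_\epsilon D\,T}-\sum_{i=1}^NR^i(T).$$

*Suppose in addition that $|\mathcal A^i|\le e^\iota$ for all $i$ and that the players use Hedge, $p_s^i(x)\propto\exp(\eta\sum_{r<s}u_r^i(x))$. Then the bound holds without the last sum.*

*Proof outline.* The weights $w^i$ let one masked profile serve all its members. The first term of $u_s^i$ estimates the ideal utility, and the second covers the errors due to regularization and clipping. The cost of this bonus is governed by $D_T$. This controls $\rho$ in Lemma 5.1, and step 5 controls the other term. The full proof is in Appendix B.2. □

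Two choices of $\epsilon$ are of particular interest.

- With $\epsilon=1/4$, the ratio is at least $1-0.473c$, which exceeds $1/(2-d_{\min})$ whenever $d_{\min}<1$. The error is $\tilde O(N\sqrt{DT})$, and Lemma 4.2 allows $D=O(\gamma_T)$. So both the ratio and the rate in (1) improve, for every kernel admitted in [1].
- With $\epsilon=0$, the ratio is exactly $1-c/e$ and the error is $\tilde O(N^{3/2}\sqrt{DT})$.

The corollaries below bound $\mathcal R_T=\alpha_*T\cdot\mathrm{OPT}-\sum_tS(a_t)$ with probability $1-\delta$. The players run Hedge on finite subsets of their action sets, built in Appendix B.3, while $\mathrm{OPT}$ remains the optimum over all of $\mathcal A$. The notation $\tilde O$ hides constants depending on $M,B,d,a_{\max}$ and the kernel parameters. It also hides logarithmic factors whose exponents depend only on $d$.

**Corollary 6.1.1** (Finite games). *If $|\mathcal A^i|\le K$ for all $i$, then $\mathcal R_T=\tilde O(N\sqrt{N_\epsilon KT})$, without Assumption 3.*

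**Corollary 6.1.2** (Linear and squared exponential kernels). *We have $\mathcal R_T=\tilde O(N\sqrt{N_\epsilon T})$.*

**Corollary 6.1.3** (Matérn kernel). *For every $\nu>0$, we have $\mathcal R_T=\tilde O\big(N\sqrt{N_\epsilon}\;T^{\frac{\nu+d-1}{2\nu+d-1}}\big)$.*

**Corollary 6.1.4** (No kernel). *If Assumption 3 is replaced by a known Lipschitz constant $L$, then $\mathcal R_T=\tilde O\big((N^2N_\epsilon)^{\frac1{d+1}}\,T^{\frac d{d+1}}\big)$. The constant $L$ enters only through logarithms.*

The utilities are easy to compute. For a player with $K$ actions, let $\mathbf K$ be the Gram matrix of the profiles $(x,b^{-i})$. The matrix of $\kappa$ is then $\mathbf K(\operatorname{diag}(p_s^i)\mathbf K+I/T)^{-1}$. No search over $\mathcal A$ is needed.

## 7 Optimality of the guarantees

The following bounds hold for all algorithms, including centralized ones with arbitrary duels and unlimited computation. All instances satisfy Assumptions 1 and 2.

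**Theorem 7.1** (Rates). *In each case below, every algorithm has an instance on which $T\cdot\mathrm{OPT}-\mathbb E\sum_tS(a_t)$ is at least the stated amount.*

*(a) $N\sqrt{KT}/8$, for $K\ge2$ and $T\ge N^2K$. The instance has $K+1$ actions per player, a linear kernel, $B=M=1$ and $c=0$.*

*(b) $\Omega_d\big(N^{\frac2{d+1}}T^{\frac d{d+1}}\big)$, for $d\ge2$ and $T\ge C_dN^2$. The instance is $\sqrt d$-Lipschitz, with $M=1$ and $c=0$.*

*(c) $\Omega\big(T^{\frac{\nu+N(d-1)}{2\nu+N(d-1)}}\big)$, for fixed $N$, $d\ge2$ and $\nu\ge2$. The instance has a Matérn kernel and $B=M=1$.*

When $c=0$, the quantity in Theorem 7.1 is $\mathbb E\mathcal R_T$. So for fixed $\epsilon>0$, the error in Theorem 6.1 and Corollaries 6.1.1 and 6.1.4 is optimal in the worst case up to logarithms, including its dependence on $N$. Part (c) with $N=1$, where $c=0$, shows that the exponent in Corollary 6.1.3 is optimal for $\nu\ge2$. For $N>1$, it shows that exact optimization must pay for the joint dimension, even under diminishing returns.

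**Theorem 7.2** (Ratio). *Let $c_0\in(0,1]$ and let $1/\beta\ge2$ be an integer. For every $N$ there are action sets of size $4/\beta^2+1$, a kernel $k\le1$, and a family of welfare functions with $B=\sqrt6$, $M=1$ and $c\le c_0$, with the following property. If $T\le\frac{\beta^2}4e^{N\beta^4/8}$, then every algorithm satisfies, on some member of the family,*

$$\mathbb E\sum_tS(a_t)\le(1-c_0/e+4\beta)\,T\cdot\mathrm{OPT}.$$

Here $D_T$ is bounded independently of $N$ and $T$. Hence no ratio above $1-c/e$ is compatible with an error $\mathrm{poly}(N,D_T)\,T^{1-\Omega(1)}$. Both theorems are proved in Appendix B.4.

## 8 Conclusion

Up to the ratio $1-c/e$, submodular welfare can be learned from preferences at a rate set by one player's action space. Beyond this ratio, the required horizon can be exponential in the number of players.

**Future work** At $\epsilon=0$, a factor $\sqrt N$ separates Theorem 6.1 from Theorem 7.1(a). We do not determine the optimal Matérn exponent for $\nu<2$. As in [1], the comparators are not charged and the constants are exponential in the welfare scale, here through $e^{M/2}$.

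## A Additional remarks

**Comparison with SDO-PBO** Both algorithms compare the played profile with a masked copy of it. SDO-PBO masks one player, whereas CM-PBO masks a random set of players. Our utilities are revealed after each stage and depend on the player's mixed strategy. A player can compute her utility locally from $(b,J,Y)$.

**Origin of the tools** Several ingredients come from earlier work.

- The weight $e^{z-1}$ comes from non-oblivious local search [15, 16], and the curvature correction from [6, 7]. A correction by an atom at the origin appears in [8], with a mass chosen from a known curvature bound.
- Regularized importance-weighted kernel estimates are used with exponential weights for a single learner in [17, 18]. Our analysis of clipping follows the idea of [19].
- The statistic $Z$ is a fixed truncation of the logit series used in [20].
- The geometric grid is that of [21].
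- The lower bounds adapt bump constructions [22] and hidden-set constructions [6, 23].

Our contribution is the reduction to the unilateral dimension, with the rates that follow from it. It relies on the online calibration of Lemma 5.1 and on an estimate that all players can use at once, although their kernels change with the others' actions. In Theorem 7.2, the new point is that the hard family has constant norm for a bounded kernel.

## B Additional proofs

### B.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* By DR-submodularity,

$$S(a^i,b^{-i})-S(0,b^{-i})\ge S(b+a[\{1,\dots,i\}])-S(b+a[\{1,\dots,i-1\}]).$$

Summing over $i$ shows that the left side of (2) is at least $S(a+b)$. Monotonicity gives (2) with $c=1$. In the differentiable case,

$$S(a+b)-S(a)\ge\langle\nabla S(2a_{\max}\mathbf 1),b\rangle\ge d_{\min}\langle\nabla S(0),b\rangle\ge d_{\min}\sum_iS(b[\{i\}]).$$

In the additive case, both sides of (2) with $c=0$ equal $S(a)+S(b)$. □

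*Proof of Lemma 4.2.* The trace is at most the rank of $\Sigma$, which gives the first claim.

For the second, draw $x_1,\dots,x_T$ independently from $p$. Put $\phi_t=\phi(x_t,b^{-i})$, $V_t=I+\sum_{r\le t}\phi_r\otimes\phi_r$ and $y_t=\langle\phi_t,V_{t-1}^{-1}\phi_t\rangle\in[0,1]$. Then

$$\sum_ty_t\le2\sum_t\log(1+y_t)=2\log\det V_T\le4\gamma_T.$$

The map $V\mapsto\langle\phi,V^{-1}\phi\rangle$ is convex and nonincreasing, and $\mathbb EV_{t-1}\preceq I+T\Sigma$. Hence $\mathbb Ey_t\ge\operatorname{tr}[\Sigma(I+T\Sigma)^{-1}]$. Summing over $t$ proves the claim. □

### B.2 Proof of Theorem 6.1

Note that $h\ge\log m\ge M$ and $\iota\ge1$. If $T\le120^2N^2m\iota$, the error term is at least $hT\ge T\cdot\mathrm{OPT}$ and there is nothing to prove. Otherwise $n\ge T/(6m)\ge4N^2\iota$, so

$$\eta NM\le\tfrac12.\tag{3}$$

Let $\mathbb E_s$ denote expectation given the earlier stages and the strategies $p_s^i$. Let $f_s^i,\rho_s,g_s,\ell_s$ be the quantities of Section 5 for these strategies and $\alpha=\alpha_s$. Put $W=\iota/\eta=h\sqrt{nN_\epsilon D\iota}$.

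**Step 1: the duels.** Clearly $|Z(a,b)|\le1+\log m\le h$. With $q=\sigma(S(a)-S(b))$,

$$\mathbb EZ(a,b)=\sum_{j=1}^m\frac{q^j-(1-q)^j}{j}.$$

The full series equals $\log\frac q{1-q}=S(a)-S(b)$. Both $q$ and $1-q$ are at most $\bar q=\sigma(M)$, and $m(1-\bar q)\ge\log T\ge1$. So the tail of the series has absolute value at most $\bar q^m/(m(1-\bar q))\le1/T$.

It follows that $|Y|,|Y'|\le2h$. Given $(a,z,J,J')$, the means of $Z_0$, $Y$, $Y'$ are within $1/T$, $2/T$, $2/T$ of $S(a)$, $S(a[J])$, $S(a[J'])$ respectively.

**Step 2: the coalitions.** For nonempty $J$ we have $\pi_z(J)=\frac{|J|}Nz^{|J|-1}(1-z)^{N-|J|}$, with $0^0=1$. Hence, for fixed $z$ and any function $\varphi$,

$$\mathbb E\big[w^i\varphi(J\setminus\{i\})\big]=\mathbb E\,\varphi(J_z\setminus\{i\}).$$

Taking $\varphi=N/(1+|\cdot|)$ gives $\mathbb E(w^i)^2=\sum_{j=0}^{N-1}(1-z)^j\le\min\{N,1/z\}$. Averaging over $z\in[\epsilon,1]$, we obtain

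$$\mathbb E_s\big[w^iS(x,b^{-i})\big]=f_s^i(x),\qquad\mathbb E_s(w^i)^2\le N_\epsilon.\tag{4}$$

The formula for $\pi_\epsilon$, together with $S(0)=0$, also gives

$$\mathbb E_s\Big[\frac N{|J'|}S(a[J'])\Big]=\ell_s.\tag{5}$$

**Step 3: exponential moments of the utilities.** Fix $s$, $i$ and $x\in\mathcal A^i$. Let $\mathbb E'$ condition further on $z$, $J$ and $a^{-i}$. Under $\mathbb E'$, the action $a^i$ has law $p=p_s^i$, while $w^i$, $b^{-i}$ and $\kappa$ are fixed. Put

$$X=\eta w^iY\kappa(x,a^i),\qquad Q=4h^2\eta^2(w^i)^2\kappa(x,x),\qquad F=\eta w^iS(x,b^{-i}).$$

Then $e^{\eta u_s^i(x)}=(1+4Q)e^{\operatorname{clip}X}$, and $0\le F\le1/2$ by (3). We claim that

$$\mathbb E'X^2\le Q,\qquad|\mathbb E'X-F|\le Q+\frac1{4T}.\tag{6}$$

This is trivial if $i\notin J$. If $i\in J$, then $b=(a^i,b^{-i})$. Write $\phi_x=\phi(x,b^{-i})$ and $A=\Sigma+I/T$. We have

$$\int\kappa(x,y)^2\,p(dy)=\langle\phi_x,A^{-1}\Sigma A^{-1}\phi_x\rangle\le\kappa(x,x),$$

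which gives the first bound. Next,

$$\int S(y,b^{-i})\kappa(x,y)\,p(dy)=\langle\phi_x,A^{-1}\Sigma S\rangle=S(x,b^{-i})-\tfrac1T\langle\phi_x,A^{-1}S\rangle.$$

By Cauchy–Schwarz and $A^{-1}\preceq TI$, the last term has absolute value at most $B\sqrt{\kappa(x,x)/T}$. The bias of $Y$ adds at most $\frac2T\sqrt{\kappa(x,x)}$. Since $B+2\le2h$, we get $|\mathbb E'X-F|\le\sqrt{Q/T}\le Q+\frac1{4T}$. This proves (6).

For every real $y$ we have $e^{\operatorname{clip}y}\le1+y+y^2$. This is standard for $|y|\le1$, and follows from $e\le3$ and $e^{-1}\le1$ otherwise. By (6),

$$\mathbb E'e^{\pm\operatorname{clip}X}\le1\pm F+\frac1{4T}+2Q.$$

With the minus sign, the right side is at most $(1-F+\frac1{4T})(1+4Q)$, because $F\le1/2$. With the plus sign, we use $4Qe^{\operatorname{clip}X}\le4eQ\le 11Q$. Thus

$$\mathbb E'e^{-\eta u_s^i(x)}\le1-F+\frac1{4T},\qquad\mathbb E'e^{\eta u_s^i(x)}\le1+F+\frac1{4T}+13Q.$$

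Now $\int\kappa(x,x)\,p(dx)=\operatorname{tr}(\Sigma A^{-1})\le D$. So (4) gives $\mathbb E_s\int Q\,dp\le4h^2\eta^2N_\epsilon D=4\iota/n$. Using (4) again and $1+y\le e^y$,

$$\mathbb E_s\,e^{-\eta u_s^i(a_*^i)}\le\exp\Big(-\eta f_s^i(a_*^i)+\frac1{4T}\Big),\tag{7}$$

$$\mathbb E_s\int e^{\eta u_s^i}\,dp_s^i\le\exp\Big(\eta\int f_s^i\,dp_s^i+\frac1{4T}+\frac{52\iota}n\Big).\tag{8}$$

**Step 4: the players.** Let $U^i=\sum_s\log\int e^{\eta u_s^i}dp_s^i$. In each of (7) and (8), divide the random variable on the left by the right side and multiply over $s$. This gives a nonnegative supermartingale starting at $1$. By Markov's inequality, each of the following holds with probability at least $1-e^{-\iota}$:

$$\eta\sum_sf_s^i(a_*^i)\le\eta\sum_su_s^i(a_*^i)+\iota+\tfrac14,\qquad U^i\le\eta\sum_s\int f_s^i\,dp_s^i+53\iota+\tfrac14.$$

By Jensen's inequality, $\eta\sum_su_s^i(a_*^i)\le U^i+\eta R^i(T)/(3m)$. Under Hedge, $U^i$ telescopes to $\log\big(|\mathcal A^i|^{-1}\sum_xe^{\eta\sum_su_s^i(x)}\big)$, so instead $\eta\sum_su_s^i(a_*^i)\le U^i+\iota$. Summing over the players,

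$$\sum_s\rho_s\le56NW+\frac1{3m}\sum_iR^i(T),\tag{9}$$

and the last sum is absent under Hedge.

**Step 5: the authority.** We have $|\xi_s|\le4Nh$ and $|\alpha_*-\alpha_s|\le1/2$. Since $\alpha_*\in\mathcal I$, the projection gives

$$(\alpha_{s+1}-\alpha_*)^2\le(\alpha_s-\alpha_*)^2-2\zeta(\alpha_*-\alpha_s)\xi_s+\zeta^2\xi_s^2.$$

Summing yields $\sum_s(\alpha_*-\alpha_s)\xi_s\le\frac52Nh\sqrt n$. By the Azuma–Hoeffding inequality, replacing $\xi_s$ by $\mathbb E_s\xi_s$ adds at most $3Nh\sqrt{n\iota}$, with probability at least $1-e^{-\iota}$. By Step 1 and (5), $\mathbb E_s\xi_s$ is within $4N/T$ of $g_s/\alpha_s-\ell_s$. Therefore

$$\sum_s(\alpha_*-\alpha_s)\Big(\frac{g_s}{\alpha_s}-\ell_s\Big)\le7NW.\tag{10}$$

**Step 6: conclusion.** The Azuma–Hoeffding inequality also gives $\sum_s(g_s-S(\bar a_s))\le M\sqrt{n\iota/2}\le W$ with probability at least $1-e^{-\iota}$. The $2N+2$ events used hold together with probability at least $1-\delta$. On their intersection, Lemma 5.1, (9) and (10) give

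$$\sum_s\big(\alpha_*\mathrm{OPT}-S(\bar a_s)\big)\le64NW+\frac1{3m}\sum_iR^i(T).$$

Multiply by $3m$ and add at most $3mM\le3mW$ for the leftover rounds. Finally, $3mW\le h\sqrt{3m\iota N_\epsilon DT}$ and $65\sqrt3<120$. □

### B.3 Proofs of the corollaries

**Finite games.** Use the kernel $k(a,a')=K^N\mathbf 1\{a=a'\}$. The squared norm of $S$ is $K^{-N}\sum_aS(a)^2\le M^2$, and $D_T\le K$. Theorem 6.1 does not require $k\le1$, so Corollary 6.1.1 follows.

**Reduction to maximal actions.** Call $x\in\mathcal A^i$ maximal if no other action of $\mathcal A^i$ dominates it coordinatewise. By compactness and monotonicity, we may assume that every $a_*^i$ is maximal.

Partition $[0,a_{\max}]$ into $q$ intervals, which gives $q^d$ cells. If the indices of two cells differ by a positive multiple of $\mathbf 1$, every point of one strictly dominates every point of the other. Each diagonal therefore has at most one cell containing a maximal action. So the number of such cells is at most

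$$q^d-(q-1)^d\le dq^{d-1}.\tag{11}$$

Let $\mathcal X^i$ consist of $0$ and one maximal action from each such cell. We apply Theorem 6.1 with Hedge to the game $\mathcal X=\prod_i\mathcal X^i$, whose curvature is at most $c$. This adds at most $T(\mathrm{OPT}-\max_{\mathcal X}S)$ to $\mathcal R_T$.

For the three kernels, $\|\phi(a)-\phi(a')\|\le C|a-a'|^{\tau}$ when $|a-a'|\le1$. Here $\tau=\min\{\nu,1/2\}$ for the Matérn kernel and $\tau=1$ otherwise, and $C$ does not depend on $N$. A uniform grid of side at most $T^{-1/\tau}/\sqrt{Nd}$ therefore adds $O(1)$ to $\mathcal R_T$. It has $\log|\mathcal X^i|=O(\log(NT))$. It remains to bound $D_T$ on $\mathcal X$.

**Linear and squared exponential kernels.** For the linear kernel, the vectors $(x,b^{-i})$ span at most $d+1$ dimensions, so $D_T\le d+1$. For a radial kernel, $k((x,b^{-i}),(y,b^{-i}))$ is the same radial kernel on $\mathbb R^d$. In the squared exponential case, Lemma 4.2 then gives $D_T=O((\log T)^{d+1})$. This proves Corollary 6.1.2.

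**Matérn kernel.** The trace in Definition 4.2 depends only on inner products of features. We may thus use the features $\phi_x(\omega)=e^{\mathrm i\omega\cdot x}$ in $L^2(\Lambda)$, viewed as a real Hilbert space, where $\Lambda$ is the spectral measure on $\mathbb R^d$.

Take a second uniform grid with $q$ intervals per axis and cell diameter $r=O(1/q)$. Fix a point $x_0$ in a cell and let $l=\lfloor\nu\rfloor$. On this cell, approximate $\phi_x$ by

$$\mathbf 1\{r|\omega|\le1\}\,e^{\mathrm i\omega\cdot x_0}\sum_{j=0}^l\frac{(\mathrm i\omega\cdot(x-x_0))^j}{j!}.$$

As $x$ varies, these functions lie in a subspace of dimension at most $\binom{l+d}d$. Since $l+1>\nu$, the squared error is at most

$$\int\min\{1,(r|\omega|)^{2l+2}\}\,\Lambda(d\omega)\le C\int_0^\infty\min\{1,(rt)^{2l+2}\}\,t^{-2\nu-1}dt=O(q^{-2\nu}).$$

By (11), $\mathcal X^i$ meets at most $dq^{d-1}+1$ cells. Hence there is an orthogonal projection $\Pi$ of rank $O(q^{d-1})$ with $\|(I-\Pi)\phi_x\|^2=O(q^{-2\nu})$ for all $x\in\mathcal X^i$.

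The operator $\Sigma(\Sigma+I/T)^{-1}$ is bounded above by both $I$ and $T\Sigma$. Its trace is therefore at most

$$\operatorname{rank}\Pi+T\int\|(I-\Pi)\phi_x\|^2\,p(dx)=O(q^{d-1}+Tq^{-2\nu}).$$

Taking $q=\lceil T^{1/(2\nu+d-1)}\rceil$ gives $D_T=O(T^{(d-1)/(2\nu+d-1)})$. This proves Corollary 6.1.3.

**No kernel.** Let $r=(N^2N_\epsilon/T)^{1/(d+1)}$. The claim is trivial if $r>1$. Otherwise put $r_0=1/(LT\sqrt{Nd})$, and build $\mathcal X$ from the intervals $[0,r_0)$ and $[r_0(1+r)^{j-1},r_0(1+r)^j)$ for $j\ge1$. By (11), $|\mathcal X^i|=\tilde O(r^{-(d-1)})$.

Let $x\in\mathcal X$ consist of the representatives of the cells of the $a_*^i$. Let $y$ be $a_*$ with its coordinates below $r_0$ set to zero. Then $x\ge y/(1+r)$ and $S(y)\ge\mathrm{OPT}-1/T$. By monotonicity and concavity along rays,

$$S(x)\ge\frac{S(y)}{1+r}\ge\mathrm{OPT}-rM-\frac1T.$$

Corollary 6.1.1 now gives $\mathcal R_T=\tilde O(rT+N\sqrt{N_\epsilon Tr^{-(d-1)}})=\tilde O(rT)$. This proves Corollary 6.1.4. □

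### B.4 Proofs of the lower bounds

**Lemma B.1.** *Let $C_1,\dots,C_K$, with $K\ge2$, be disjoint subsets of an action set shared by all players. Let $\psi_j$ take values in $[0,\Delta]$ and vanish outside $C_j$, where $\Delta\le\frac12\sqrt{K/T}$. For $\theta\in[K]^N$, put $S_\theta(a)=S_0(a)+\sum_i\psi_{\theta_i}(a^i)$, and suppose that $\max_{\mathcal A}S_\theta=\max_{\mathcal A}S_0+N\Delta$. Then every algorithm has expected regret at least $NT\Delta/4$ for some $\theta$.*

*Proof.* Round $t$ costs at least $\Delta\cdot\#\{i:a_t^i\notin C_{\theta_i}\}$. Fix $i$ and $\theta_{-i}$. Let $P_j$ be the law of the history when $\theta_i=j$, and let $P_0$ be its law when the $i$-th summand is deleted.

Bernoulli laws with logits $x$ and $y$ have KL divergence at most $(x-y)^2/8$. Each duel involves at most two actions of player $i$. By the chain rule,

$$\frac1K\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{\Delta^2T}{4K}\le\frac1{16}.$$

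By Pinsker's and Jensen's inequalities, the expected fraction of rounds with $a_t^i\in C_j$ under $P_j$, averaged over $j$, is at most $1/K+\sqrt{1/32}\le3/4$. Average over $\theta_{-i}$ and sum over $i$. □

*Proof of Theorem 7.1.* **(a)** Take $\mathcal A^i=\{0,e_1,\dots,e_K\}$, $S_0=0$, $\psi_j(x)=\Delta x_j$ and $\Delta=\frac12\sqrt{K/T}$. For the kernel $\langle a,a'\rangle/N$, both the norm and the maximum of $S_\theta$ equal $N\Delta\le1$. The function is additive, so $c=0$. Apply Lemma B.1.

**(b)** Take $\mathcal A^i=\{x\ge0:\mathbf 1^\top x\le1\}$ and $r=(N^2/T)^{1/(d+1)}$, which is small when $C_d$ is large. The face $\mathbf 1^\top x=1$ contains $K=\Theta_d(r^{-(d-1)})$ points $y_j$ at mutual distance at least $2r$. Fix a smooth function $\psi$ with values in $[0,1]$, supported in the open unit ball, with $\psi(0)=1$. Put

$$\psi_j(x)=\Delta\,\psi\Big(\frac{x-y_j}r\Big),\qquad\Delta=\frac{\lambda r}N,\qquad S_0(a)=\frac1N\sum_i\chi(\mathbf 1^\top a^i).$$

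Here $\chi(0)=0$, and $\chi'$ equals $1/2$ below $1-r\sqrt d$, equals $1/4$ above $1+r\sqrt d$, and is affine in between.

On the support of a bump, the first derivatives of $\chi(\mathbf 1^\top x)/N$ are at least $1/(4N)$. Its second derivatives there all equal $-1/(8Nr\sqrt d)$. The first and second derivatives of $\psi_j$ are $O_d(\lambda/N)$ and $O_d(\lambda/(Nr))$. For a small constant $\lambda=\lambda(d)$, each $S_\theta$ is therefore monotone, DR-submodular and $\sqrt d$-Lipschitz, with $\mathrm{OPT}\le1$ and $c=0$.

Since $\sqrt{K/T}=\Theta_d(r/N)$, a small $\lambda$ also ensures $\Delta\le\frac12\sqrt{K/T}$. Lemma B.1 gives regret at least $\lambda rT/4$.

**(c)** Keep these action sets, and put $d'=N(d-1)$ and $r=T^{-1/(2\nu+d')}$. Let $S_0(a)=\lambda_0(1-e^{-\mathbf 1^\top a})$, multiplied by a smooth compactly supported cutoff equal to one on $[0,2]^{Nd}$. Choose $\lambda_0>0$ so that $S_0$ has norm at most $1/2$.

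The product of the $N$ faces maximizes $S_0$ over $\mathcal A$. It contains $K=\Theta(r^{-d'})$ profiles at mutual distance at least $2r$. Each instance adds to $S_0$ one bump on $\mathbb R^{Nd}$, of radius $r$ and height $\Delta=\lambda r^\nu$, centered at one of these profiles.

By scaling, the bump has $H^{\nu+Nd/2}$ norm $O(\lambda)$. Since $\nu\ge2$, its first and second derivatives are also $O(\lambda)$. On the box, the first derivatives of $S_0$ are at least $\lambda_0e^{-2Nd}$, and its second derivatives are at most $-\lambda_0e^{-2Nd}$. For small $\lambda$ and large $T$, all assumptions thus hold with $B=M=1$, and $\Delta\le\frac12\sqrt{K/T}$. Lemma B.1, applied with the whole profile as one player, gives regret $\Omega(Tr^\nu)$. □

*Proof of Theorem 7.2.* Let $K=4/\beta^2$ and $\mathcal A^i=\{0,e_1,\dots,e_K\}$. Let $\Theta\subseteq[K]^N$ be a maximal set of words that pairwise agree in at most $N\beta^2/2$ positions. By Hoeffding's inequality, a uniform word exceeds this agreement with a fixed word with probability at most $e^{-N\beta^4/8}$. Hence $|\Theta|\ge e^{N\beta^4/8}$.

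*The functions.* Put $\tau(a)=\mathbf 1^\top a/N$, $u_\theta(a)=\frac1N\sum_ia^i_{\theta_i}$ and $v_\theta=\tau-u_\theta$. Let $P(u)=e^{-u}$ for $u\le\beta$, and $P(u)=e^{-\beta}\max\{0,1+\beta-u\}$ otherwise. Define

$$S_\theta=(1-c_0)\tau+c_0\big(1-P(u_\theta)e^{-v_\theta}\big),\qquad S_0=(1-c_0)\tau+c_0(1-e^{-\tau}).$$

The function $P$ is nonnegative, nonincreasing and convex, so $S_\theta$ is monotone and DR-submodular. Its slopes lie in $[(1-c_0)/N,1/N]$, which gives

$$S_\theta(a+b)-S_\theta(a)\ge(1-c_0)\tau(b)\ge(1-c_0)\sum_iS_\theta(b[\{i\}]).$$

Thus $c\le c_0$, as in the proof of Lemma 4.1. We have $S_\theta\le\tau\le1$ on $\mathcal A$, and the profile $(e_{\theta_i})_i$ shows that $\mathrm{OPT}\ge1-\beta$. Moreover $S_0\le1-c_0/e$ on $\mathcal A$.

*The kernel.* For $a\in\mathcal A$, let $\Theta(a)=\{\theta\in\Theta:u_\theta(a)>\beta\}$. The sets $\{i:a^i=e_{\theta_i}\}$ have pairwise intersections of size at most $N\beta^2/2$. By inclusion–exclusion, any $j\le2/\beta$ distinct words satisfy $\sum u_\theta(a)\le1+j^2\beta^2/4\le2$. It follows that

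$$|\Theta(a)|<2/\beta\qquad\text{and}\qquad\sum_{\theta\in\Theta(a)}u_\theta(a)\le2.$$

Let $\Delta_\theta=S_\theta-S_0$. Since $1-u\le P(u)\le e^{-u}\le 1$ for $u\ge0$, we have $0\le\Delta_\theta(a)\le u_\theta(a)\mathbf 1\{\theta\in\Theta(a)\}$. The kernel

$$k(a,a')=\frac13\Big(S_0(a)S_0(a')+\sum_{\theta\in\Theta}\Delta_\theta(a)\Delta_\theta(a')\Big)$$

is therefore at most $1$ on $\mathcal A$. Each $S_\theta=S_0+\Delta_\theta$ has squared norm at most $6$.

*The bound.* Run the algorithm on $S_0$, and draw $\theta\in\Theta$ uniformly and independently. The run involves at most $2T$ profiles. The probability that $\theta\in\Theta(a)$ for one of them is at most $4T/(\beta|\Theta|)\le\beta$. Outside this event, the run on $S_\theta$ with the same random numbers is identical, and it earns at most $1-c_0/e$ per round. So for some $\theta$,

$$\mathbb E\sum_tS_\theta(a_t)\le(1-c_0/e+\beta)\,T\le(1-c_0/e+4\beta)\,T\cdot\mathrm{OPT},$$

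where the last step uses $\mathrm{OPT}\ge1-\beta$ and $\beta\le1/2$. □
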